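# A Quadratic Sample Threshold for Fixed-Dimension Square-Root CCA under Zipfian Brown Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratos, Collins and Hsu (2015) showed that canonical correlation analysis (CCA) identifies the classes of a Brown model after an entrywise power is applied to the population statistics. They recommended the square root because it stabilizes variance. This work determines how much text that guarantee requires. We take a fixed number of classes, fixed positive transition probabilities, and $n$ words per class following Zipf's law with exponent one. If the corpus length satisfies $n(\log n)^{\omega(1)}\le N=o(n^2\log^2 n)$, then in every fixed dimension the square-root embeddings of almost all word types converge to a single point, whatever their class. Under rank conditions, the threshold $n^2\log^2n$ is tight, whereas $N\gg n\log^3 n$ suffices with raw counts. The lower bound extends to every power in $(0,1)$ and a range of Zipf exponents. For symmetric two-class models, we also find the sharp logarithmic dimension at which rare words become separable, and show that context smoothing does not remove the lower bound when class dependence is weak.

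## 1 Introduction

Spectral word embeddings are seldom computed from raw co-occurrence counts. The counts are usually compressed first, and the choice of compression strongly affects the result. Stratos et al. (2015) gave a two-part justification for combining CCA with the square root. First, under the class-based model of Brown et al. (1992), an entrywise power of the population CCA matrix still maps the classes to orthogonal unit vectors. Second, the square root approximately equalizes the variances of large Poisson counts. Can these two facts be strengthened to a finite-sample guarantee? Does the square root reduce the amount of text needed?

We show that under Zipf's law it nearly squares the amount of text needed. Consider a Brown model with fixed positive transitions and equally large Zipfian classes. For corpora moderately larger than the vocabulary, the fixed-dimension embeddings of rare words converge to an explicit curve parametrized by word frequency. The curve does not depend on the class, the transition matrix or the power (Theorem 4.1). This persists for as long as the expected count of the rarest *pair* of words tends to zero. When that count tends to infinity and the population matrix has full class rank, the classes are recovered (Theorem 4.2).

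We then examine two further settings in the template of Stratos et al. (2015). No choice of dimension separates the class centroids of rare words, weighted by inverse rank (Theorem 5.1). For symmetric two-class models, however, a separating hyperplane appears at a sharp logarithmic dimension (Theorem 5.2). With context smoothing, the lower bound still holds for weakly dependent two-class models (Theorem 5.3). All results concern text sampled from the hidden Markov model itself, with overlapping context windows.

## 2 Notation

Let $[n]=\{1,\dots,n\}$. The entrywise power of a matrix $J$ is $J^{\langle a\rangle}$. The norm $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm, and $\hat k(\xi)=\int k(t)e^{i\xi t}dt$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between occurrences and may depend on parameters that are held fixed.

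## 3 Background in transformed CCA

### 3.1 Zipfian Brown models

Fix $m\ge2$ classes and a transition matrix $T$ with positive entries and stationary distribution $\pi$. A word is a pair $w=(h,r)$ with class $h\in[m]$ and rank $r\in[n]$. Class $h$ emits $(h,r)$ with probability $r^{-s}/Z$, where $s>0$ is fixed and $Z=\sum_{r\le n}r^{-s}$. The corpus $W_1,\dots,W_N$ is emitted along a stationary run of the hidden chain.

Fix a window size $\rho\ge1$. Let $\#(w,c)$ be the number of ordered pairs $(i,j)$ with $1\le|i-j|\le\rho$, $W_i=w$ and $W_j=c$. Put $\#(w)=\sum_c\#(w,c)$. The joint law of the two classes in such a pair is described by the positive symmetric matrix

$$J_{h,g}=\frac1{2\rho}\sum_{i=1}^{\rho}\big(\pi_h(T^i)_{g,h}+\pi_g(T^i)_{h,g}\big).$$

For $w=(h,r)$ and $c=(g,r')$, the expected count is asymptotic to $J_{h,g}\Lambda_{w,c}$, where

$$\Lambda_{w,c}=\Big(\frac{M}{rr'}\Big)^s,\qquad M=\Big(\frac{2\rho N}{Z^2}\Big)^{1/s}.$$

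### 3.2 The embeddings

Given an exponent $a$ and a transformation $f$, define

$$\Omega_{w,c}=\frac{(2\rho N)^{a/2}}{\sqrt M}\cdot\frac{f(\#(w,c))}{\sqrt{\#(w)^a\,\#(c)^a}},\tag{1}$$

with $0/0=0$. For $f(x)=x^a$, this is Eq. (5) of Stratos et al. (2015), multiplied by a scalar that does not affect the embeddings.

Let $U_d$ contain the first $d$ left singular vectors of $\Omega$, and let $\Sigma_d$ contain the singular values. For a fixed $\beta\ge0$, the embedding $v_d(w)$ is row $w$ of $U_d\Sigma_d^\beta$ scaled to unit length. Zero rows stay zero. CCA uses $\beta=0$.

The population matrix has rank $m$ exactly when $J^{\langle a\rangle}$ is nonsingular. In that case, with $d=m$ and $\beta=0$, the population embeddings have cosine $1$ within a class and $0$ between classes (Stratos et al., 2015, Theorem 4.1).

### 3.3 The sparse regime

Set

$$Q=M/n,\qquad L=\log(n^2/M).$$

The expected count of the rarest pair has order $e^{-sL}$. Our lower bounds use two assumptions.

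**Assumption 3.1.** *We have $0<a<1$ and $1/(2-a)<s<1/a$. The function $f$ is fixed, is not identically zero, and satisfies $0\le f(x)\le Cx^a$ on the nonnegative integers.*

**Assumption 3.2.** *We have $\log Q/\log\log n\to\infty$ and $L\to\infty$.*

The first assumption allows every $a\in(0,1)$ when $s=1$, and every $s\in(2/3,2)$ when $a=1/2$. It also allows small-count corrections such as $f(x)=\sqrt{x+3/8}-\sqrt{3/8}$. For $s=1$, the second assumption reads

$$n(\log n)^{\omega(1)}\le N=o(n^2\log^2n).$$

Call a word *rare* if $r\ge Q$. Under Assumption 3.2, all but a vanishing fraction of word types are rare. The relative log-rank of a rare word is

$$\theta(r)=\log(n/r)/L\in[0,1].$$

Call a random set of words *negligible* if the sum of $1/r$ over it tends to zero in probability. Such a set contains a vanishing fraction of every dyadic range of ranks.

## 4 The sample size needed for class recovery

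### 4.1 A lower bound

Let $\Gamma_d(\theta)$ be the unit vector in the direction of

$$\Big(\frac{\sin j\pi\theta}{\sin\pi\theta}\Big)_{j=1}^d,$$

extended to $\theta\in\{0,1\}$ by continuity.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, fix $d$. For suitable signs of the singular vectors, there is a negligible set $E$ such that*

$$\max_{(h,r)\notin E,\ r\ge Q}\big\|v_d(h,r)-\Gamma_d(\theta(r))\big\|\to0\quad\text{in probability.}$$

*In particular, the embedding of a uniformly random word type converges in probability to $\Gamma_d(0)\propto(1,2,\dots,d)$.*

Thus random words from different classes have cosine tending to $1$, where the population theorem gives $0$. This holds for every fixed positive $T$, however strongly it distinguishes the classes.

### 4.2 A matching upper bound

**Theorem 4.2.** *Let $f(x)=x^a$ with $0<a\le1$, let $\beta=0$, and assume that $J^{\langle a\rangle}$ is nonsingular. For $w=(h,r)$ and $w'=(g,r')$, put*

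$$\operatorname{err}(w,w')=\big|v_m(w)^\top v_m(w')-\mathbf 1\{h=g\}\big|.$$

1. *If $M/n^2\to\infty$, then $\max_{w,w'}P(\operatorname{err}(w,w')>\epsilon)\to0$ for every $\epsilon>0$.*
2. *If $a=s=1$ and $N/(n\log^3n)\to\infty$, then the maximum of $\operatorname{err}$ over words outside a negligible set tends to zero in probability.*

Let $p_{\min}$ be the smallest word probability, so that $(M/n^2)^s\asymp Np_{\min}^2$. For powers satisfying Assumption 3.1 and the rank condition, the two theorems place the threshold at $N\asymp p_{\min}^{-2}$, with no logarithmic gap. Part 2 is a standard concentration argument, included for comparison. It shows that the failure is caused by the transformation.

### 4.3 Why variance stabilization is not enough

Let $F(\lambda)=\mathbf E f(\mathrm{Poisson}(\lambda))$. For the square root, $F(\lambda)$ behaves like $\sqrt\lambda$ when $\lambda$ is large and like $\lambda$ when $\lambda$ is small. This change of exponent destroys the low-rank structure.

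In the variable $t=\log(rr'/M)$, the mean of $\Omega_{w,c}$ is approximately $k_{h,g}(t)/\sqrt{rr'}$, where

$$k_{h,g}(t)=(\pi_h\pi_g)^{-a/2}\,e^{(1+sa)t/2}\,F(J_{h,g}e^{-st}).\tag{2}$$

Since $F(\lambda)\le C\min(\lambda,\lambda^a)$, Assumption 3.1 gives

$$0<k_{h,g}(t)\le Ce^{-\gamma|t|},\qquad \gamma=\tfrac12\min\{1-sa,\ s(2-a)-1\}>0.\tag{3}$$

The decomposition is therefore governed by cells whose expected count has order one. A word of rank $r$ is described mainly by contexts of rank about $M/r$.

To make this precise, define the operator

$$(Ku)(x)=\int k(x+y)u(y)\,dy$$

on $L^2(\mathbb R;\mathbb R^m)$. Let $K_L$ be its compression to functions supported on $(-\infty,L/2]$. This compression is self-adjoint and Hilbert–Schmidt.

Define the intervals $I_1=(-1,0]-\frac12\log M$ and $I_r=(\log(r-1),\log r]-\frac12\log M$ for $2\le r\le n$. We identify word $(h,r)$ with the function equal to $|I_r|^{-1/2}\mathbf 1_{I_r}$ in coordinate $h$ and zero in the others. These functions are orthonormal. Extending $\Omega$ by zero on their orthogonal complement makes it act on the same space as $K_L$.

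**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, there is $c>0$ such that $\|\Omega-K_L\|\le Q^{-c}$ w.h.p.*

**Lemma 4.2.** *Let $k$ be any continuous function with values in the symmetric $m\times m$ matrices, $m\ge1$, such that $0<k_{h,g}(t)\le Ce^{-\gamma|t|}$ for some $\gamma>0$. Let $\sigma$ and $\chi$ be the Perron eigenvalue and positive unit eigenvector of $\int k$. Let $\mu_j$ and $u_j$ be the eigenvalues and unit eigenfunctions of $K_L$, ordered by decreasing $|\mu_j|$. Write $\theta=1/2-x/L$. There is $\kappa>0$ such that, for each fixed $j$ and a suitable sign of $u_j$, as $L\to\infty$:*

1. *$\mu_j=(-1)^{j+1}\sigma\big(1-(\kappa\pi^2j^2+o(1))/L^2\big)$.*
2. *$\sqrt{L/2}\,u_j(x)-\mathbf 1\{\theta\le1\}\sin(j\pi\theta)\chi\to0$ uniformly on $x\le L/2$.*
3. *Uniformly in $h$ and $|x|\le L/2$,*
$$u_{1,h}(x)\ge cL^{-3/2},\qquad \frac{u_{j,h}(x)}{u_{1,h}(x)}-\frac{\sin j\pi\theta}{\sin\pi\theta}\to0.$$

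In part 2, the class enters every leading eigenfunction through the same factor $\chi_h$, which row normalization removes. Part 3 is needed because most word types lie near $\theta=0$, where all the sines vanish. The lemmas are proved in Appendices A and B, and the theorems in Appendix C.

## 5 Other settings of the template

### 5.1 Increasing the dimension

Define the centroid of the rare words of class $h$ by

$$\bar v_d(h)=\frac1L\sum_{Q\le r\le n}\frac{v_d(h,r)}r.$$

The weights sum to $1+o(1)$, and for $s=1$ they are proportional to token frequency. For the population embeddings of Section 3.2, distinct centroids are at distance $\sqrt2+o(1)$.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2,*

$$\max_{1\le d\le mn}\ \max_{h,g}\|\bar v_d(h)-\bar v_d(g)\|\to0\quad\text{in probability.}$$

The squared distance is the sum of two within-class average cosines minus twice the between-class average cosine. This contrast vanishes even if $d$ is chosen after seeing the data.

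Class information can nevertheless be present in high dimension. To locate it, consider the *symmetric model*

$$m=2,\qquad T=\frac12\begin{pmatrix}1+\nu&1-\nu\\1-\nu&1+\nu\end{pmatrix},\qquad 0<\nu<1,$$

with $f(x)=x^a$. Put $k_\pm=k_{1,1}\pm k_{1,2}$. Since $F$ is strictly increasing and $J_{1,1}>J_{1,2}$, we have $0<k_-<k_+$. Hence

$$d_*=\frac1{2\pi}\operatorname{Leb}\Big\{\xi\in\mathbb R:\ |\hat k_+(\xi)|>\int k_-\Big\}$$

is positive and finite.

**Theorem 5.2.** *Consider the symmetric model under Assumptions 3.1 and 3.2, and fix $\epsilon>0$.*

1. *If $1\le d\le(d_*-\epsilon)L$, then $\|v_d(1,r)-v_d(2,r)\|\to0$ in probability, uniformly over rare words outside a negligible set.*
2. *If $(d_*+\epsilon)L\le d\le mn$, then a hyperplane through the origin separates the two classes of rare words outside a negligible set.*

### 5.2 Smoothing the contexts

The experiments of Stratos et al. (2015) replace $\#(c)^a$ in (1) by $\#(c)^{a\alpha}$, with $\alpha=3/4$. This changes the limiting operator, so Theorem 4.1 does not apply. The lower bound survives in the worst case.

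**Theorem 5.3.** *Under Assumptions 3.1 and 3.2, fix $d$ and $\alpha<1$ with $sa(2-\alpha)<1$. There is $\nu_0>0$ with the following property. In every symmetric model with fixed $\nu<\nu_0$, the smoothed embeddings satisfy $\|v_d(1,r)-v_d(2,r)\|\to0$ in probability for uniformly random $r\in[n]$.*

For $a=1/2$ and $\alpha=3/4$, this covers $2/3<s<8/5$. The results of this section are proved in Appendix D.

## 6 Related work

Stratos et al. (2014) prove that CCA on raw counts recovers Brown classes from a sufficiently large sample. Sanders et al. (2020) obtain near-linear recovery thresholds for block Markov chains, whose emissions are uniform. Qi et al. (2024) compare square-root CCA empirically with variants of correspondence analysis. We know of no earlier sample-size lower bound for the transformed estimator (1).

The closest spectral phenomenon is that of Catanzaro et al. (2025). For random graphs with Pareto weights and a saturating edge probability, they derive log-periodic leading eigenvectors with alternating eigenvalues, and argue that logarithmically many stand out from the noise. Their model has no classes. Karkada et al. (2026) obtain sinusoidal word embeddings from an assumed translation symmetry in population statistics. In our setting, the population matrix has rank at most $m$, and the sinusoids are created by the estimator. Related artifacts have been observed for embeddings of shuffled text (Valentini et al., 2023) and for log-transformed single-cell counts (Townes et al., 2019).

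Avrachenkov et al. (2021, 2026) show that latent geometry can push the community eigenvector of a graph deeper into the spectrum. Appendix D uses the same splitting into symmetric and antisymmetric parts. The first two parts of Lemma 4.2 are matrix Hankel analogues of classical results on Toeplitz forms (Kac et al., 1953; Widom, 1961), and Lemma D.1 is a Szegő-type limit theorem. We prove the versions we need.

## 7 Conclusion

For Zipfian Brown models, the invariance of population CCA under powers hides a nearly quadratic gap in sample size. The gap comes from the bias of transformed counts, and it remains under any fixed correction allowed by Assumption 3.1.

These are asymptotic statements about the model, and they do not contradict the experiments of Stratos et al. (2015). Treating their vocabulary as one Zipfian list gives an expected count of about $1/400$ for the rarest pair, so $L\approx6$. Their corpus is thus on the sparse side of the threshold, but their 500 to 1000 dimensions are far larger than $L$. Our results suggest that the practical benefit of the square root depends on these extra dimensions, or on features of text that the Brown model omits. We have not treated bounded $L$, or corpora smaller than Assumption 3.2 allows.

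## A Proof of Lemma 4.1

Call a quantity *small* if it is $O(Q^{-c})$ for some $c>0$. By Assumption 3.2, a small quantity remains small after multiplication by any fixed power of $\log n$, and hence of $L\le\log n$.

**Conditioning.** The hidden chain mixes geometrically. By Chebyshev's inequality, w.h.p. its class counts and within-window class-pair counts equal $N\pi_h$ and $2\rho NJ_{h,g}$ up to relative error $O(N^{-1/3})$. This error is small because $N\ge cQ^s$. We condition on such a hidden sequence, so that the words are independent.

Each word has expected number of occurrences at least $cQ^s$, and $\#(w)$ is $2\rho$ times its number of occurrences, up to $O(1)$. Chernoff's bound and a union bound show that w.h.p. every $\#(w)$ equals $2\rho N\pi_hr^{-s}/Z$ up to a small relative error. Therefore $\Omega=\Delta\Omega^\circ\Delta$, where $\Delta$ is diagonal, $\|\Delta-\mathrm{Id}\|$ is small, and

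$$\Omega^\circ_{w,c}=\frac{e^{(1+sa)t/2}}{\sqrt{rr'}}\,(\pi_h\pi_g)^{-a/2}f(\#(w,c)),\qquad t=\log\frac{rr'}M.$$

Since $\|K_L\|\le C$, it suffices to treat $\Omega^\circ$.

The ordered within-window position pairs can be split into $O(\rho)$ families of pairwise disjoint pairs. Contributions within a family are independent. This gives

$$\operatorname{Var}\#(w,c)\le C\Lambda_{w,c},\qquad \mathbf E\,\#(w,c)^8\le C(1+\Lambda_{w,c})^8.\tag{4}$$

For fixed weights $z_c\ge0$, Chernoff's bound also gives, with probability $1-O(n^{-3})$,

$$\sum_cz_c\#(w,c)\le C\Big(\sum_cz_c\Lambda_{w,c}+\log n\cdot\max_cz_c\Big).\tag{5}$$

Let $A=Q^{c_0}$, where $c_0\in(0,1/2)$ will be chosen sufficiently small. Exponents in expressions $A^C$ below do not depend on $c_0$. The *band* consists of the cells with $|t|\le\log A$.

**Outside the band.** By the Schur test, a symmetric matrix $Y$ satisfies

$$\|Y\|\le\max_w\sum_c|Y_{w,c}|\sqrt{r/r'}.$$

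On cells with $t<-\log A$, we have $\Lambda_{w,c}\ge A^s\gg\log n$. By (5), w.h.p. $\#(w,c)\le C\Lambda_{w,c}$ on all of them. This part of $\Omega^\circ$ has norm at most

$$C\max_r\sum_{r'<M/(Ar)}\frac1{r'}\Big(\frac{rr'}M\Big)^\gamma\le CA^{-\gamma}.$$

On cells with $t>\log A$, use $f(x)\le Cx$ and apply (5) with

$$z_c=e^{(1+sa)t/2}/r'\le e^t/r'=r/M\le1/Q.$$

Here $z_c\Lambda_{w,c}\le e^{-\gamma t}/r'$. This part therefore has norm at most $C(A^{-\gamma}+Q^{-1}\log n)$ w.h.p. Both bounds are small.

**Fluctuations in the band.** Let $\Xi_{w,c}=\Omega^\circ_{w,c}-k_{h,g}(t)/\sqrt{rr'}$ in the band, and let $\Xi_{w,c}=0$ elsewhere. By (4), $\mathbf E(\sqrt M\,\Xi_{w,c})^8\le A^C$. We expand $\mathbf E\operatorname{tr}\Xi^4$ over closed walks of length four.

The band has at most $CAM\log n$ cells. A closed walk is determined by two opposite edges, so there are at most $(CAM\log n)^2$ walks. A walk with a repeated word is determined by its repetition pattern, one edge and one further word. There are at most $CAMn\log n$ of these, and they contribute at most $A^CQ^{-1}\log n$.

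For the other walks we use Theorem 2 of Arratia et al. (1989), in the following form. Suppose that each indicator $X_i$, with mean $p_i$, is independent of the family of indicators outside a neighborhood $B_i\ni i$. Then the joint law is within total variation $4(b_1+b_2)$ of independent Poisson variables with the same means, where

$$b_1=\sum_i\sum_{j\in B_i}p_ip_j,\qquad b_2=\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbf EX_iX_j.$$

Fix a walk on four distinct words. Take one indicator for each of its four unordered cells and each unordered within-window position pair. Two indicators are neighbors if they share a position.

There are $O(N)$ indicators, each with $O(1)$ neighbors and mean at most $A^s/N$. Thus $b_1\le CA^{2s}/N$. Distinct indicators on the same position pair are mutually exclusive. Any other two neighbors require a third position to emit one of the four words. Ranks in the band are at least $Q/A$, so $b_2\le CA^s(A/Q)^s$. Changing the four Poisson means to $J_{h,g}\Lambda_{w,c}$ costs a further $O(A^sN^{-1/3})$.

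The four counts can therefore be coupled to independent Poisson variables with these means, with failure probability at most $A^CQ^{-s/3}$. For the Poisson variables, the product of the four centered entries has mean zero. By Cauchy–Schwarz and the eighth-moment bound, the walk contributes at most $M^{-2}A^CQ^{-s/6}$ in absolute value. Hence

$$\mathbf E\operatorname{tr}\Xi^4\le A^C(Q^{-1}+Q^{-s/6})\log^2n.$$

For sufficiently small $c_0$, Markov's inequality shows that $\|\Xi\|$ is small w.h.p.

**Discretization.** For a cell in the band, the remaining deterministic matrix has integral kernel

$$k_{h,g}(t)\big/\sqrt{r|I_r|\,r'|I_{r'}|}$$

on $I_r\times I_{r'}$. On this rectangle, $r|I_r|$ and $r'|I_{r'}|$ are $1+O(A/Q)$, and $x+y=t+O(A/Q)$.

If $X$ is Poisson with mean $\lambda$, then $F'(\lambda)=\mathbf E[f(X+1)-f(X)]=O(1+\lambda)$. So $k$ is $A^C$-Lipschitz on $|t|\le\log A+1$. On the band rectangles, the kernel above thus differs from $k(x+y)$ by at most $A^C/Q$. Everywhere else in $(-\infty,L/2]^2$, we have $|x+y|\ge\log A-2$.

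A kernel bounded entrywise by $\varphi(x+y)$ has operator norm at most $m\|\varphi\|_1$. By (3), the remaining error is $O(A^CQ^{-1}\log A+A^{-\gamma})$, which is small. □

## B Proof of Lemma 4.2

Rescale $k$ so that $\sigma=1$. Put $k_0=\int k(t)dt$ and $k_1=\int tk(t)dt$. By the Perron–Frobenius theorem, all other eigenvalues of $k_0$ lie in $(-1,1)$. We may therefore define

$$b=-(\mathrm{Id}+k_0)^{-1}k_1\chi,\qquad\text{so that}\qquad k_1\chi+k_0b=-b.\tag{6}$$

### B.1 Parts 1 and 2

**Fourier representation.** Represent $u$ by $z(\xi)=(\int u\cos\xi x\,dx,\ \int u\sin\xi x\,dx)$. Then $\|u\|^2=\pi^{-1}\int_0^\infty\|z\|^2$, and $K$ acts as multiplication by the real symmetric matrix

$$\Psi(\xi)=\begin{pmatrix}\operatorname{Re}\hat k(\xi)&\operatorname{Im}\hat k(\xi)\\ \operatorname{Im}\hat k(\xi)&-\operatorname{Re}\hat k(\xi)\end{pmatrix}.$$

Each $\hat k_{h,g}/(k_0)_{h,g}$ is the characteristic function of a density, so its modulus is at most $1-c\min(\xi^2,1)$. Consequently,

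$$\|\Psi(\xi)\|=\|\hat k(\xi)\|\le1-c\min(\xi^2,1).\tag{7}$$

The matrix $\Psi(\xi)$ is analytic in $\xi$ and similar to $-\Psi(\xi)$. At zero it has simple eigenvalues $1$ and $-1$, with eigenvectors $(\chi,0)$ and $(0,\chi)$. By (7), these continue to eigenvalues $\pm(1-\kappa\xi^2+O(\xi^3))$ with $\kappa>0$. Near zero, the other eigenvalues stay away from $\pm1$.

For $\phi$ supported on $(-\infty,1/2]$, with transform $z$, set $u(x)=L^{-1/2}\phi(x/L)$ and define

$$\mathcal E_L^\pm(\phi)=L^2\langle u,(\mathrm{Id}\mp K)u\rangle=\frac{L^2}\pi\int_0^\infty z(\zeta)^\top\big(\mathrm{Id}\mp\Psi(\zeta/L)\big)z(\zeta)\,d\zeta.$$

We compare this form with $\kappa\int(\varphi')^2$ on scalar functions in $H_0^1(-\frac12,\frac12)$. The sign $+$ corresponds to even functions and the sign $-$ to odd functions.

**Lower bound and compactness.** Suppose that $\|\phi_L\|=1$ and $\mathcal E_L^\pm(\phi_L)\le C$. By (7),

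$$\int_0^\infty\min(\zeta^2,L^2)\|z_L(\zeta)\|^2d\zeta\le C.\tag{8}$$

On each bounded range of $\zeta$, the component of $z_L$ orthogonal to the relevant extreme eigenvector of $\Psi(\zeta/L)$ has $L^2$ norm $O(1/L)$. That eigenvector tends to $(\chi,0)$ or $(0,\chi)$. Together with (8), this shows that $\phi_L$ is within $o(1)$ of $\chi$ times a scalar function of the required parity. Since $\phi_L$ vanishes to the right of $1/2$, its mass to the left of $-1/2$ tends to zero.

The sequence is thus tight in both space and frequency. By the Kolmogorov–Riesz criterion, it has subsequences converging in $L^2$. Every limit has the form $\varphi\chi$, where $\varphi$ has the required parity and is supported on $[-\frac12,\frac12]$. Along such a subsequence, Fatou's lemma gives

$$\liminf\mathcal E_L^\pm(\phi_L)\ge\kappa\int(\varphi')^2.$$

In particular, $\varphi\in H_0^1(-\frac12,\frac12)$.

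**Upper bound.** Take $\varphi\in C_c^\infty(-\frac12,\frac12)$ of the required parity, and use the test function $\varphi\chi+L^{-1}\varphi'b$. With $\xi=\zeta/L$, its transform is the cosine or sine transform of $\varphi$ times the vector

$$y_+=(\chi,-\xi b)\qquad\text{or}\qquad y_-=(\xi b,\chi).$$

Equation (6) gives $(\mathrm{Id}\mp\Psi(\xi))y_\pm=O(\xi^2)$. So $y_\pm$ is within $O(\xi^2)$ of the extreme eigenspace, and

$$y_\pm^\top(\mathrm{Id}\mp\Psi(\xi))y_\pm=(\kappa+o(1))\xi^2\qquad(\xi\to0).$$

The left side is at most $C\xi^2$ for every $\xi$. By dominated convergence, the energy of the test function tends to $\kappa\int(\varphi')^2$. The construction is linear in $\varphi$. By the min–max principle, the $i$-th eigenvalue of $\mathcal E_L^\pm$ therefore has limit superior at most the $i$-th eigenvalue of the limiting form.

**Convergence.** The limiting eigenvalues are $\kappa\pi^2j^2$, with $j$ odd for $+$ and $j$ even for $-$. They are simple, and their eigenfunctions are $\sqrt2\sin(j\pi(\frac12-x))$.

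Proceed by induction on $i$. Any subsequential limit of the $i$-th eigenfunction has unit norm and is orthogonal to the previous limits. Its energy is at most the $i$-th limiting eigenvalue. It must therefore be the corresponding sine times $\pm\chi$, and the eigenvalues converge. This proves part 1, and part 2 in $L^2$.

For uniform convergence, note that $Ku_j=\mu_ju_j$ on $(-\infty,L/2]$. After rescaling, $Ku_j$ has transform $\Psi(\zeta/L)z_L(\zeta)$. By (8), Cauchy–Schwarz and $k\in L^2$,

$$\int_{\zeta_0}^\infty\|\Psi(\zeta/L)z_L(\zeta)\|\,d\zeta\le C(\zeta_0^{-1}+L^{-1})^{1/2}.$$

These transforms converge in $L^2$, so they also converge in $L^1$. Fourier inversion proves part 2.

### B.2 Part 3

We represent the eigenfunctions near the boundary by a stopped Markov chain. Let $Y_i=(X_i,G_i)$ move from $(x,h)$ to $(y,g)$ with density $k_{h,g}(x+y)\chi_g/\chi_h$. Put $t_i=X_{i-1}+X_i$. Given the past, the law of $(t_i,G_i)$ depends only on $G_{i-1}$, and it has a positive density with exponential tails.

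Define $\psi_j(x,h)=\sqrt{L/2}\,u_{j,h}(x)/\chi_h$ for $x\le L/2$, and $\psi_j=0$ otherwise. For large $L$, part 2 gives $|\psi_j|\le2$. The eigenvalue equation becomes

$$\psi_j(Y_0)=\mu_j^{-1}\mathbf E\,\psi_j(Y_1)\qquad(X_0\le L/2).\tag{9}$$

By (6), one transition reverses the sign of the expectation of $x+b_h/\chi_h$. Hence, with

$$D_i=L/2-X_{2i},\qquad S_i=D_i-b_{G_{2i}}/\chi_{G_{2i}},$$

the process $S_i$ is a martingale. Its increments have uniform exponential tails and conditional variance at least $c$. Write $b_*=\max_h|b_h/\chi_h|$.

Fix a sufficiently small $\delta>0$ and put $R=\delta L$. Below, constants do not depend on $\delta$, and all estimates are uniform over starting states with $0\le D_0\le R$. Let $\tau$ be the first time that $D_i\notin[0,R]$. Call step $i$ *long* if $|t_{2i-1}|+|t_{2i}|>\sqrt R$. Let $\mathcal B$ be the event that some step $i\le\tau$ is long, and let $\mathcal I=\{D_\tau>R\}\setminus\mathcal B$.

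**Exit estimates.** Let $\tau'=\min(\tau,l)$. We have $|S_{\tau'}|\le2R$ unless the last step is long. Summing the exponential tail bound over the steps taken gives

$$\mathbf E\big[1+S_{\tau'}^2;\ \text{some step }i\le\tau'\text{ is long}\big]\le Ce^{-c\sqrt R}\,\mathbf E\tau'.$$

Thus $c\,\mathbf E\tau'\le\mathbf ES_{\tau'}^2\le4R^2+o(1)\mathbf E\tau'$. Letting $l\to\infty$, we find that the stopped martingale is bounded in $L^2$ and

$$\mathbf E\tau\le CR^2,\qquad \mathbf E[1+S_\tau^2;\mathcal B]\le Ce^{-c\sqrt R}.\tag{10}$$

Optional stopping gives $S_0\le2R\,P(\mathcal I)+b_*+o(1)$. So $P(\mathcal I)\ge1/(2R)$ when $D_0\ge2b_*+2$. From any smaller $D_0$, with probability at least $c$ the first step is not long and increases $D$ by an amount in $[2b_*+2,2b_*+3]$. For every starting state, therefore,

$$P(\mathcal I)\ge c/R.\tag{11}$$

Outside $\mathcal I\cup\mathcal B$, we have $|S_\tau|\le2\sqrt R$. Combining this with (10) and (11),

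$$c\,\mathbf E\tau\le\mathbf ES_\tau^2\le4R^2P(\mathcal I)+4R+o(1)\le CR^2P(\mathcal I).\tag{12}$$

**The eigenvalue factor.** Put $q=\mu_j^{-2}$, so that $1\le q\le1+CL^{-2}$. We use the argument of Khas'minskii (1959). Let $\Phi_l$ be the supremum of $\mathbf Eq^{\tau'}$ over starting states. The identity $q^{\tau'}-1=(q-1)\sum_{i<\tau'}q^{\tau'-i-1}$ and the Markov property give

$$\mathbf Eq^{\tau'}-1\le(q-1)\,\Phi_l\,\mathbf E\tau.$$

By (10), $(q-1)\mathbf E\tau\le C\delta^2\le1/2$, so $\Phi_l\le2$. Then (12) yields

$$\mathbf Eq^\tau-1\le C\delta^2P(\mathcal I).\tag{13}$$

**Ratios.** Iterating (9), with (13) justifying the limit, gives

$$\psi_j(Y_0)=\mathbf E\big[q^\tau\psi_j(Y_{2\tau});\ X_{2i-1}\le L/2\text{ for all }1\le i\le\tau\big].$$

Outside $\mathcal B$ the restriction holds automatically, since $X_{2i-1}\le-L/2+R+\sqrt R$. On $\mathcal I$, part 2 gives $\psi_j(Y_{2\tau})=\sin(j\pi\delta)+o(1)$. Outside $\mathcal I\cup\mathcal B$, we have $\psi_j(Y_{2\tau})=0$. By (10), (11) and (13),

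$$\psi_j(Y_0)=P(\mathcal I)\big(\sin(j\pi\delta)+O(\delta^2)+o(1)\big).$$

The factor $P(\mathcal I)$ does not depend on $j$. For $0\le\theta\le\delta$, we conclude that

$$\psi_1\ge c/L,\qquad \psi_j/\psi_1=j+O(\delta)+o(1).$$

For $1-\delta/2\le\theta\le1$, apply (9) once. Except with probability $O(e^{-c\delta L})$, the next state is either in the strip just treated or beyond $L/2$. It is in the strip with probability at least $P(-1\le t_1\le0)\ge c$. Hence $\psi_1\ge c/L$ and $\psi_j/\psi_1=(-1)^{j+1}j+O(\delta)+o(1)$ there.

In both ranges, the ratio agrees with $\sin(j\pi\theta)/\sin(\pi\theta)$ up to $O(\delta)+o(1)$. Part 2 covers the range between them. One fixed $\delta$ gives the lower bound on $u_1$, and letting $\delta\to0$ after $L\to\infty$ gives the ratio limit. □

## C Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* The matrix $\Omega$ is symmetric, so its singular vectors can be taken to be eigenvectors $\hat u_j$. By Lemma 4.2, the first $d+1$ values $|\mu_j|$ are separated by at least $cL^{-2}$. Lemma 4.1 and the Davis–Kahan theorem show that, w.h.p. and for suitable signs, $\sum_{j\le d}\|\hat u_j-u_j\|^2$ is small.

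Let $E$ contain the words with $Q\le r<Q+1$, and the words for which

$$\int_{I_r}\sum_{j\le d}(\hat u_{j,h}-u_{j,h})^2>L^{-4}|I_r|.$$

Since $|I_r|\ge1/r$, this set is negligible. For every rare $w=(h,r)\notin E$, there is $x\in I_r\subset[-L/2,L/2]$ with

$$\big||I_r|^{-1/2}(U_d)_{w,j}-u_{j,h}(x)\big|\le L^{-2}\qquad\text{for all }j\le d.\tag{14}$$

By part 3 of Lemma 4.2, this error is $o(u_{1,h}(x))$. So $(U_d)_{w,1}>0$ and, uniformly over these words,

$$\frac{(U_d)_{w,j}}{(U_d)_{w,1}}=\frac{\sin j\pi\theta(r)}{\sin\pi\theta(r)}+o(1).$$

The first $d$ singular values all tend to $\sigma$, so $\Sigma_d^\beta$ does not change the limiting direction. Finally, a uniformly random word is w.h.p. rare and outside $E$, and its $\theta(r)$ tends to zero in probability. □

We will repeatedly use the fact that the normalizations of $x\ne0$ and $y$ differ by at most $2\|x-y\|/\|x\|$.

*Proof of Theorem 4.2.* Condition on the hidden sequence as in Appendix A. Let $\Theta_{h,g}=J_{h,g}^a(\pi_h\pi_g)^{-a/2}$, and let $y$ be the unit vector with $y_r\propto r^{-sa/2}$. The matrix $\Theta$ is fixed and nonsingular. Rescale $\Omega$ so that its population version is $\Omega^*=\Theta\otimes yy^\top$.

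For part 1, the marginals again concentrate uniformly, because $Q\ge n$ eventually. We also have $\min\Lambda_{w,c}\to\infty$. By (4) and $|x^a-1|\le|x-1|$, uniformly over cells,

$$\mathbf E\bigg[\Big(\frac{\#(w,c)}{J_{h,g}\Lambda_{w,c}}\Big)^a-1\bigg]^2\to0.$$

Markov's inequality gives $\|\Omega-\Omega^*\|_F=o_P(1)$. For each row it gives $\|\Omega_w-\Omega_w^*\|=o_P(y_r)$, with probability bounds uniform in $w$.

By Davis–Kahan, $U_m=(\mathrm{Id}\otimes y)O+o_P(1)$ for some orthogonal $O$. Writing $e_h$ for a standard basis vector,

$$(U_m)_w=\Omega_wU_m(U_m^\top\Omega U_m)^{-1}=y_r\big(e_h^\top O+o_P(1)\big).$$

This proves part 1.

For part 2, put $p_w=\pi_h/(rZ)$ and $\epsilon_n^2=n\log^2n/N+N^{-2/3}$. By Chernoff's bound, w.h.p. all marginals have relative error $O(\epsilon_n)$.

The matrix with entries $\#(w,c)/(2\rho N\sqrt{p_wp_c})$ is a sum of $O(\rho)$ sums of independent matrices, each with one nonzero entry. The centered summands have norm at most $B=C/(Np_{\min})$, and both matrix variances are at most $V=Cn/N$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability that one such sum deviates by $x$ by

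$$2mn\exp\big(-x^2/(2V+2Bx/3)\big).$$

Hence $\|\Omega-\Omega^*\|=O(\epsilon_n)$ w.h.p., and so $\|U_m-(\mathrm{Id}\otimes y)O\|_F=O(\epsilon_n)$ for some orthogonal $O$. Since $y_r^2=1/(rZ)$,

$$\sum_{h,r}\frac1r\|v_m(h,r)-O^\top e_h\|^2\le CZ\epsilon_n^2\to0.$$

The words whose error exceeds $(Z\epsilon_n^2)^{1/4}$ form a negligible set. □

## D Proofs of Theorems 5.1–5.3

*Proof of Theorem 5.1.* Fix $d_0\ge4$. Theorem 4.1 handles all $d\le d_0$.

Call a rare word *good* if it is outside the set $E$ for dimension $d_0$ and satisfies $d_0^{-1/2}\le\theta(r)\le1-d_0^{-1/2}$. For such $\theta$,

$$\sum_{j\le d_0}\sin^2(j\pi\theta)\ge\frac{d_0}2-\frac1{2\sin\pi\theta}\ge\frac{d_0}4.$$

Let $\ell_d(w)$ be the norm of row $w$ of $U_d\Sigma_d^\beta$. It is nondecreasing in $d$. By (14) and Lemma 4.2, w.h.p.

$$\ell_d(w)^2\ge\frac{c\,d_0}{rL}\qquad\text{for all good }w\text{ and all }d\ge d_0,$$

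where $c$ does not depend on $d_0$.

The good words of class $h$ contribute $\Sigma_d^\beta U_d^\top z$ to the centroid, where $z_w=1/(rL\,\ell_d(w))$ on these words and $z_w=0$ elsewhere. We have $\|z\|^2\le C/d_0$ and $\|\Sigma_d^\beta U_d^\top\|\le C$. The other rare words of the class have total weight at most $2d_0^{-1/2}+o_P(1)$. Thus

$$\max_{d\ge d_0}\|\bar v_d(h)\|\le Cd_0^{-1/2}+o_P(1).$$

Let $d_0\to\infty$. □

For the dimension threshold, we need to count eigenvalues.

**Lemma D.1.** *For a scalar kernel as in Lemma 4.2 and any $y>0$,*

$$\frac1L\big|\{j:|\mu_j|>y\}\big|\to\frac1{2\pi}\operatorname{Leb}\{\xi:|\hat k(\xi)|>y\}.$$

*The limit is continuous in $y$.*

*Proof.* For an integer $p\ge1$, the trace of $K_L^{2p}$ is the integral of $\prod_{i=1}^{2p}k(x_i+x_{i+1})$ over $x_i\le L/2$, with $x_{2p+1}=x_1$. Change variables to $x_1$ and $t_i=x_i+x_{i+1}$ for $i<2p$. The last factor becomes $k(t_1-t_2+\dots+t_{2p-1})$.

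Constraints with odd index bound $x_1$ from above, and those with even index bound it from below. They leave an interval of length $L+O(\sum|t_i|)$. By the exponential tails and Fourier inversion,

$$\operatorname{tr}K_L^{2p}=\frac L{2\pi}\int|\hat k|^{2p}+O(1).$$

The measures $L^{-1}\sum_j\mu_j^2\delta_{\mu_j^2}$ have a common compact support. They therefore converge weakly to the image of $|\hat k|^2d\xi/2\pi$ under $|\hat k|^2$. The function $|\hat k|^2$ is real analytic and nonconstant, so its level sets are null. Integrating $x^{-1}\mathbf 1\{x>y^2\}$ gives both claims. □

*Proof of Theorem 5.2.* The operator $K_L$ preserves the functions of the form $(u,u)$ and those of the form $(u,-u)$. On these two subspaces it acts as the scalar operators $K_L^\pm$ with kernels $k_\pm$. Put $\sigma_-=\int k_-$. Then $\|K_L^-\|\le\sigma_-$ and $|\hat k_-|\le\sigma_-$.

For part 1, Lemmas D.1 and 4.1 give a fixed $y>\sigma_-$ such that w.h.p. the first $d$ singular values of $\Omega$ exceed $y$. Let $(\hat\mu,\hat u)$ be an eigenpair with $|\hat\mu|>y$, and let $\hat u^-$ be the antisymmetric part of $\hat u$. Then

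$$(y-\sigma_-)\|\hat u^-\|\le\|(K_L-\hat\mu)\hat u\|\le Q^{-c}.$$

Since $d\le CL$, the sum over $r$ of the squared distances between rows $(1,r)$ and $(2,r)$ of $U_d\Sigma_d^\beta$ is small.

By (14) for the first column and part 3 of Lemma 4.2, we have $\ell_d(w)^2\ge c/(rL^3)$ for rare words outside a negligible set. Over the corresponding ranks, $\sum_r r^{-1}\|v_d(1,r)-v_d(2,r)\|^2$ is therefore small. Markov's inequality proves part 1.

For part 2, Lemma D.1 gives $0<y<\sigma_-$ such that $K_L$ eventually has at most $(d_*+\epsilon/2)L$ eigenvalues of modulus above $y$. Fix $y'\in(y,\sigma_-)$. By Weyl's inequality, w.h.p. the column space of $U_d$ contains the span $\mathcal V$ of all eigenvectors of $\Omega$ whose eigenvalues have modulus above $y'$.

Apply Lemma 4.2 to the scalar kernel $k_-$. The top eigenvalue $\mu$ of $K_L^-$ tends to $\sigma_-$, and its eigenfunction $u^-$ is at least $cL^{-3/2}$ on $[-L/2,L/2]$. Let $u=(u^-,-u^-)/\sqrt2$. Since $\|(\Omega-\mu)u\|$ is small, $u$ is at a small distance from its projection $z$ onto $\mathcal V$.

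Each word with $r\ge Q+1$ on which $z$ lacks the strict sign of $u$ contributes at least $c/(rL^3)$ to $\|z-u\|^2$. These words form a negligible set. Finally, $z=U_d\Sigma_d^\beta x$ for some $x\in\mathbb R^d$, and $x^\top v_d(w)$ has the sign of $z_w$. □

*Proof of Theorem 5.3.* Put $\eta=sa(1-\alpha)/2$, so that $0<2\eta<1-sa$. Up to a scalar and diagonal factors tending to the identity, the smoothed matrix is

$$\Omega^\circ\operatorname{diag}\big((r'/Q)^{-\eta}\big).$$

Use the coordinate $p=L/2-x$ for rows and $q=y+L/2$ for columns. We claim that this matrix converges in operator norm, in probability, to the operator $\mathcal A$ with kernel

$$k(q-p)e^{-\eta q},\qquad p\ge0,\quad q\in\mathbb R.$$

This kernel is square integrable, because $k$ is bounded, $\|k(t)\|\le Ce^{(1-sa)t/2}$ for $t\le0$, and $0<2\eta<1-sa$.

Fix $q_0>0$. On columns with $r'\ge Qe^{-q_0}$, the weights are bounded and approximate $e^{-\eta q}$ uniformly, so convergence follows from Lemma 4.1. On the other columns, $\Lambda_{w,c}\ge1$, and (4) gives $\mathbf E(\Omega^\circ_{w,c})^2\le C\Lambda_{w,c}^a/M$. Their expected squared Frobenius norm is at most

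$$\frac CM\sum_{r\le n}\ \sum_{r'<Qe^{-q_0}}\Big(\frac M{rr'}\Big)^{sa}\Big(\frac{r'}Q\Big)^{-2\eta}\le Ce^{-(1-sa-2\eta)q_0}.$$

Letting $q_0\to\infty$ proves the claim.

As before, $\mathcal A$ splits into $\mathcal A_+$ and $\mathcal A_-$, built from $k_+$ and $k_-$. As $\nu\to0$, dominated convergence gives $\mathcal A_-\to0$ and $\mathcal A_+\to\mathcal A_0$ in Hilbert–Schmidt norm, where $\mathcal A_0$ is $\mathcal A_+$ at $\nu=0$.

The adjoint of $\mathcal A_0$ maps $\varphi$ to $e^{-\eta q}(k_+*\varphi)(q)$. It is injective, since $\hat k_+$ is analytic and not identically zero. Every singular value of $\mathcal A_0$ is therefore positive. Choose $\nu_0$ so that the $d$-th singular value of $\mathcal A_+$ exceeds $\|\mathcal A_-\|$ for all $\nu<\nu_0$.

For such $\nu$, norm convergence shows that the first $d$ left singular vectors of the smoothed matrix have antisymmetric parts of norm $o_P(1)$. For uniformly random $r$, rows $(1,r)$ and $(2,r)$ of $U_d\Sigma_d^\beta$ then differ by $o_P(n^{-1/2})$.

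The operator $\mathcal A_+\mathcal A_+^*$ has a strictly positive kernel. By the Perron–Frobenius theorem for integral operators, its top eigenvalue is simple and its eigenfunction $\varphi$ is positive almost everywhere. The first singular vector converges in $L^2$ to $(\varphi,\varphi)/\sqrt2$, up to sign. Uniform sampling of $r\ge2$ corresponds to the bounded density $e^{-p}$ in the row coordinate. It follows that $\sqrt n\,|(U_d)_{(1,r),1}|$ is bounded away from zero in probability. Normalizing the two rows completes the proof. □
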